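# Polynomial Query Lower Bounds for Linear Data Structures on Thin Matrix Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that truly subquadratic space forces polynomial query time for linear data structures that return entries of a thin matrix product, over fields of characteristic zero. Let $X$ be $N\times D$ and $Y$ be $D\times N$, where $D=\lfloor N^\varepsilon\rfloor$ and $0<\varepsilon<1$ is fixed. For fixed $\gamma>0$ and large $N$, a data structure that is linear in $X$ and has at most $N^{2-\gamma}$ cells needs more than $N^{\gamma\varepsilon^2/16}$ probes per entry of $XY$. This holds even if $Y$ is a $0/1$ matrix known in advance and preprocessing time is unlimited.

The model contains the data structure of Alman and Vassilevska Williams, whose query exponent is $O(\gamma\log(1/\gamma))$ for fixed $\varepsilon<0.1204$. Their trade-off is therefore optimal in this model up to the logarithmic factor. We also show that pruning a fixed arithmetic circuit, their method for a given set of entries, must lose a polynomial factor over the size of that set in the worst case.

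Multiplications behave differently. If linear operations are free and truly subquadratically many bilinear values are stored, then one multiplication per query suffices for $D=N^s$ with $s<1/2$. For $s\ge1/2$, the optimal exponent of the number of multiplications is exactly $s-1/2$.

All of these results use, as a black box, the recently determined exponents of rectangular matrix multiplication.

## 1 Introduction

Suppose that we must preprocess an $N\times D$ matrix $X$ and a $D\times N$ matrix $Y$, and then report single entries of $XY$ on request. We can store all $N^2$ answers, or spend $D$ operations per query. Several recent results beat both options at once:

- **Alman and Vassilevska Williams** [AV26, Theorem 24] treat $D=N^\varepsilon$ with $\varepsilon<0.1204$. For every $\xi>0$ they achieve query time $N^\xi$ after preprocessing time $N^{2-\gamma}$, for some $\gamma>0$. The offline version of this result gives their algorithms for 3SUM and APSP.
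- **Majdoddin** [Maj26] reaches $D=N^{0.172}$.
- **Alman, Nogler, and Vassilevska Williams** [ANV26] reach $D=N^{0.5012}$, with query time polynomially below $\sqrt N$.
- **Uznański** [Uzn26b] achieves every query exponent $\xi>0$ at $D=\sqrt N$.

None of these gives a fixed saving $\gamma$ together with an arbitrarily small $\xi$. For fixed $\varepsilon$, the parameters of [AV26, Corollary 31] give $\xi=O(\gamma\log(1/\gamma))$ as $\gamma\to0$. Could a better identity give truly subquadratic space with polylogarithmic query time?

We show that no identity can. The reason is that such a data structure could be applied to the linear forms inside an optimal matrix multiplication algorithm, and it would make that algorithm faster.

### 1.1 The number of probes

We work over a field $\mathbb F$ of characteristic zero. A data structure is *linear* if, once $Y$ is fixed, its cells are linear forms in $X$ and each answer is a fixed linear combination of the cells probed for it. This includes the *bilinear* data structures of [ANV26], the form that the constructions above take. Put

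$$c(\varepsilon):=\frac{(1-\sqrt{1-\varepsilon})^2}{4\sqrt{1-\varepsilon}}>\frac{\varepsilon^2}{16}\qquad(0<\varepsilon<1).$$

**Theorem 1** (see Theorem 5). *Fix $0<\varepsilon<1$, $\gamma>0$, and $0<\xi<c(\varepsilon)\gamma$. For all large $N$ there is a matrix $Y\in\{0,1\}^{D\times N}$, with $D=\lfloor N^\varepsilon\rfloor$, such that every linear data structure for $XY$ with at most $N^{2-\gamma}$ cells makes more than $N^\xi$ probes per query on average.*

For every fixed $\varepsilon<0.1204$, the best query exponent of a linear data structure thus lies between $\Omega(\gamma)$ and $O(\gamma\log(1/\gamma))$ as $\gamma\to0$.

A linear data structure that is correct for all $0/1$ matrices $X$ is correct for all $X$, so the theorem covers the counting version of online Set Disjointness. It also extends to cells and answers that are rational functions (Lemma 10).

For a set $W$ of positions given in advance, [AV26] fix one circuit for the whole product and evaluate only the part that $W$ needs. No choice of circuit brings the worst-case cost of this method down to $|W|^{1+o(1)}$.

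**Theorem 2** (see Corollary 12). *Fix $0<\varepsilon<1$, $0<\kappa\le1$, and $\gamma>\kappa/(1+c(\varepsilon))$. For large $N$, every division-free arithmetic circuit of fan-in two for the $N\times\lfloor N^\varepsilon\rfloor\times N$ product has a set of at most $N^{2-\kappa}$ outputs that are reached from more than $N^{2-\gamma}$ gates.*

### 1.2 The number of multiplications

We also consider a more generous model. It charges space only for stored bilinear values, and it charges a query only for products of a linear form in $X$ with a linear form in $Y$. Here we determine the optimal query exponent for truly subquadratic space.

**Theorem 3** (see Theorems 14 and 16). *Fix $s>0$ and let $D=\lfloor N^s\rfloor$. In this model:*

1. *With at most $N^{2-\gamma}/4$ stored values, where $0\le\gamma\le1$, some query needs $N^{s-(1-\gamma)/2-o(1)}$ multiplications.*
2. *If $s\ge1/2$ and $\xi>s-1/2$, then $O(N^\xi)$ multiplications per query suffice, with truly subquadratically many stored values.*
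3. *If $s<1/2$, then one multiplication per query suffices, with truly subquadratically many stored values.*

The last item shows that for $\varepsilon<1/2$, Theorem 1 cannot be proved by counting multiplications. The upper bounds in Theorem 3 make no claim about running time.

### 1.3 Earlier lower bounds

For a single row $X$ and a generic $Y$, counting parameters shows that a linear data structure with $N/2$ cells needs $\Omega(D)$ probes. With $N$ rows this conclusion is false, by [AV26]. Our bound holds for any number of rows.

Cell sampling [PTW10, Lar12], the standard tool for static lower bounds, gives only a constant when the space is polynomially larger than the input and there are polynomially many queries. Dvir, Golovnev, and Weinstein [DGW19] relate stronger bounds for explicit linear problems to matrix rigidity.

One can also ask all $N^2$ queries and apply the lower bound of [VW26] for the full product. For truly subquadratic preprocessing *time*, this gives a query exponent of at least $(s-1/2)^2/s$ when $D=N^s$ with $s>1/2$, and nothing when $s\le1/2$. Theorem 3 raises this to $s-1/2$ and assumes only a space bound. For $s<1/2$, we know of no earlier superconstant lower bound at space close to $N^2$.

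**What we use.** Our only deep ingredient is the formula for the rectangular exponents (Theorem 6). Its upper bound is due to Uznański [Uzn26a], and its lower bound to Vassilevska Williams [VW26], following OpenAI [Ope26]. These are recent manuscripts, and we do not reprove them. Our contribution is the reduction to this formula, together with the one-multiplication construction.

**What is not ruled out.** Our bounds do not cover general word RAM data structures, which may pack words or use Chinese remaindering as in [KU11]. They do not cover circuits designed separately for each $W$, and they give no lower bound for 3SUM or APSP.

**Organization.** Section 2 proves Theorem 1. Section 3 derives its consequences, including Theorem 2. Section 4 proves Theorem 3, and Section 5 lists open questions.

## 2 Few probes would multiply rectangular matrices too quickly

We let $X$ have any number $M$ of rows. Theorem 1 is the case $M=N$.

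**Definition 4.** Let $Y\in\mathbb F^{D\times N}$. A *linear data structure* for $Y$ with $M$ rows and $S$ cells consists of linear forms $f_1,\dots,f_S$ in the entries of $X\in\mathbb F^{M\times D}$, sets $\Gamma(i,j)\subseteq[S]$, and scalars $\lambda_{ija}$, such that for all $X$ and all $(i,j)\in[M]\times[N]$,

$$(XY)[i,j]=\sum_{a\in\Gamma(i,j)}\lambda_{ija}f_a(X).$$

The query $(i,j)$ makes $|\Gamma(i,j)|$ *probes*. All of these objects may depend on $Y$ in any way.

In the data structure of [AV26], the cells are the encodings of $X$ and the values of the boxes. The encodings of $Y$ become scalars.

**Theorem 5.** *Fix $0<\varepsilon<1$, $\gamma>0$, and $0<\xi<c(\varepsilon)\gamma$. For all large $N$ there is a matrix $Y\in\{0,1\}^{D\times N}$, with $D=\lfloor N^\varepsilon\rfloor$, such that the following holds for every $M\ge1$. Every linear data structure for $Y$ with $M$ rows and at most $MN^{1-\gamma}$ cells makes more than $N^\xi$ probes per query on average.*

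**Technique overview.** Take a nearly optimal bilinear algorithm for multiplying an $n\times n$ matrix $A$ by an $n\times n^k$ matrix $B$, where $k$ is a large constant. It forms $N$ products, each of a linear form in $A$ with a linear form in $B$. Since $A$ has only $n^2$ entries, the coefficients of the $N$ left factors form a thin matrix $Y$.

Run the algorithm on $M$ independent inputs. Its left factors are then the entries of a thin product $XY$. A data structure writes each of them in terms of $N^\xi$ cells, and a typical cell serves $d=N^{\gamma+\xi}$ of them.

Expanding increases the number of products by a factor $N^\xi$. In return, the products come in bundles of $d$ with a common left factor. When we substitute matrices for the scalars, each bundle becomes a single product with $d$ times as many columns. Its cost is not $d$ times that of one product but about $d^z$ times, where $z<1$ is the slope of the rectangular exponent at $k$.

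The total cost thus changes by a factor $N^{-\gamma}d^z$. Since the algorithm was nearly optimal, we need $z(\gamma+\xi)\ge\gamma$.

### 2.1 Rank and the rectangular exponents

We use standard notation [BCS97]. The bilinear map that multiplies an $a\times b$ matrix by a $b\times c$ matrix is $\langle a,b,c\rangle$. We write $M\odot T$ for $M$ independent copies of $T$, and $R(T)$ for the rank of $T$. We write $T\le T'$ if $T$ is obtained from $T'$ by applying linear maps to each of the two inputs and to the output.

Such inequalities can be tensored with any bilinear map, and $\langle a,b,c\rangle\otimes\langle a',b',c'\rangle=\langle aa',bb',cc'\rangle$. The rank of $M\odot\langle a,b,c\rangle$ is unchanged when $a,b,c$ are permuted.

Let $\omega(k)$ be the infimum of the $\tau$ for which $R(\langle n,n,\lceil n^k\rceil\rangle)=O(n^\tau)$. It is the same over $\mathbb Q$ and over every other field of characteristic zero.

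**Theorem 6** ([Uzn26a, Theorem 1.1] and [VW26, Theorem 1], as recorded in [Uzn26b, eq. (1)]). *In characteristic zero,*

$$\omega(k)=2\quad\text{for }0\le k\le\tfrac12,\qquad\qquad \omega(k)=k+1+\frac1{4k}\quad\text{for }k\ge\tfrac12.$$

We need the lower bound for many copies at once. The argument is that of Schönhage's asymptotic sum inequality [Sch81], in the rectangular form of Lotti and Romani [LR83].

**Lemma 7.** *For all integers $M,n,p\ge1$ and all $0<u<1$,*

$$R(M\odot\langle n,n,p\rangle)\ \ge\ \frac M2\,n^{1+u}\,p^{1-u^2}.$$

*Proof.* For $n=1$ the rank is $Mp$, so let $n\ge2$. Put $T:=\langle n,n,p\rangle$, $k:=\log_np$, $r:=R(M\odot T)$, and $\rho:=\lceil r/M\rceil$. Since $r\ge M$, we have $\rho\le2r/M$. For every $j\ge0$,

$$M\odot T^{\otimes(j+1)}\ \le\ r\odot T^{\otimes j}\ \le\ \rho\odot(M\odot T^{\otimes j}).$$

By induction, $R(T^{\otimes j})\le M\rho^j$. Letting $j$ grow gives $n^{\omega(k)}\le\rho\le2r/M$.

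It remains to check that $\omega(k)\ge1+u+(1-u^2)k$. For $k\ge1/2$, the difference of the two sides is $(1-2uk)^2/(4k)\ge0$. For $k\le1/2$, the right side is at most $2-(1-u)^2/2\le2$. ∎

### 2.2 A data structure makes left factors repeat

Consider a bilinear algorithm for $\langle n,n,p\rangle$,

$$AB=\sum_{j=1}^r\alpha_j(A)\,\beta_j(B)\,C_j,\tag{1}$$

where the $\alpha_j$ and $\beta_j$ are linear forms and the $C_j$ are constant matrices. We say that $Y\in\mathbb F^{D\times N}$, with $N\ge r$, *encodes* this algorithm if there is a linear map $x:\mathbb F^{n\times n}\to\mathbb F^{1\times D}$ with $\alpha_j(A)=(x(A)Y)[j]$ for all $j\le r$.

**Lemma 8.** *Suppose that $Y$ encodes an algorithm for $\langle n,n,p\rangle$, and that $Y$ has a linear data structure with $M$ rows, $S$ cells, and $P$ probes in total over all queries. Then for all integers $d,m\ge1$,*

$$R(M\odot\langle nm,nm,p\rangle)\ \le\ (S+P/d)\cdot R(\langle m,m,d\rangle).$$

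*Proof.* Given $M$ independent inputs $(A_i,B_i)$, let $X$ be the matrix whose $i$-th row is $x(A_i)$. By (1) and Definition 4,

$$A_iB_i=\sum_{j=1}^r\ \sum_{a\in\Gamma(i,j)}\lambda_{ija}\,f_a(X)\,\beta_j(B_i)\,C_j.$$

Here $f_a(X)$ is a linear form in $(A_1,\dots,A_M)$.

Suppose that cell $a$ is probed by $d_a$ queries. Divide the products $f_a(X)\beta_j(B_i)$ in which it occurs into at most $\lceil d_a/d\rceil$ bundles of size at most $d$. The number of bundles is then some $S'\le S+P/d$. A bundle multiplies one scalar by at most $d$ others, so

$$M\odot\langle n,n,p\rangle\ \le\ S'\odot\langle1,1,d\rangle.$$

Tensoring with $\langle m,m,1\rangle$ gives $M\odot\langle nm,nm,p\rangle\le S'\odot\langle m,m,d\rangle$. Taking ranks proves the lemma. ∎

### 2.3 Proof of Theorem 5

*The parameters.* The functions $4u/(1+u)^2$ and $u^2/(1-u^2)$ are continuous and increasing on $(0,1)$. At $u=(1-\sqrt{1-\varepsilon})/(1+\sqrt{1-\varepsilon})$ they equal $\varepsilon$ and $c(\varepsilon)$, respectively. We can therefore choose a slightly smaller $u$ with

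$$\frac{4u}{(1+u)^2}<\varepsilon\qquad\text{and}\qquad\xi<\frac{u^2}{1-u^2}\,\gamma.$$

Let $k:=1/(2u)>1/2$ and $\tau:=\omega(k)$. By Theorem 6,

$$\tau=\frac{(1+u)^2}{2u}=1+u+(1-u^2)k.\tag{2}$$

The two conditions on $u$ say that $2/\tau<\varepsilon$ and $(\gamma+\xi)(1-u^2)<\gamma$. Fix $\eta>0$ so small that

$$1-\gamma+(\gamma+\xi)\Big(1-u^2+\frac\eta k\Big)\ <\ \frac\tau{\tau+\eta}.\tag{3}$$

All constants below are independent of $N$ and $M$.

*The matrix $Y$.* Fix a large integer $n_0$, and put $p_0:=\lceil n_0^k\rceil$ and $r_0:=\lfloor n_0^{\tau+\eta}\rfloor\ge n_0^\tau$. There is an algorithm over $\mathbb Q$ for $\langle n_0,n_0,p_0\rangle$ with $r_0$ products, some of which may be zero. Rescale it so that its left factors have integer coefficients.

Let $h:=\lfloor\log N/\log r_0\rfloor$, and take the $h$-th tensor power of this algorithm. It computes $\langle n,n,p\rangle$ with $r=r_0^h\le N$ products, where $n=n_0^h$ and $p=p_0^h\ge n^k$. Moreover,

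$$n^\tau\le N\qquad\text{and}\qquad n^{\tau+\eta}\ge N/r_0.\tag{4}$$

The coefficients of its left factors form an $n^2\times r$ integer matrix with entries of $O(\log N)$ bits. Split this matrix into its positive and negative parts, and split each part into binary digits. Stacking the resulting $0/1$ matrices gives a matrix that encodes the algorithm: the map $x$ lists the entries of $A$ multiplied by the appropriate signed powers of two.

The stacked matrix has $O(n^2\log N)=O(N^{2/\tau}\log N)$ rows, which is at most $D$ for large $N$. Pad it with zeros to obtain $Y\in\{0,1\}^{D\times N}$.

*The contradiction.* Suppose that $Y$ has a linear data structure with $S\le MN^{1-\gamma}$ cells and $P\le MN^{1+\xi}$ probes in total. Let $d:=\lceil N^{\gamma+\xi}\rceil$ and $m:=\lceil d^{1/k}\rceil$. Then $S+P/d\le2MN^{1-\gamma}$. Since $d\le m^k$, we also have $R(\langle m,m,d\rangle)=O(m^{\tau+\eta})$. Lemmas 7 and 8 give

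$$\frac M2\,(nm)^{1+u}p^{1-u^2}\ \le\ O\big(MN^{1-\gamma}m^{\tau+\eta}\big).$$

By (2), we have $n^{1+u}p^{1-u^2}\ge n^\tau$ and $\tau-1-u=(1-u^2)k$. Hence

$$n^\tau\ \le\ O\big(N^{1-\gamma}m^{(1-u^2)k+\eta}\big)\ =\ O\big(N^{1-\gamma+(\gamma+\xi)(1-u^2+\eta/k)}\big).$$

By (4), the left side is $\Omega(N^{\tau/(\tau+\eta)})$. This contradicts (3) for large $N$. ∎

**Remark 9** (comparison with related techniques). Grouping products into smaller matrix products is a known way to obtain *upper* bounds. It goes back to Schönhage [Sch81], and see [KMW26] for a recent use with repeated factors. Here the repeated factors come from the hypothetical data structure, and the optimality of the algorithm limits how often they can repeat.

## 3 Consequences for other models and parameters

### 3.1 Rational functions do not help

**Lemma 10.** *Fix $Y$. Suppose that cell $a$ holds a rational function $F_a(X)$, and that*

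$$(XY)[i,j]=G_{ij}\big(F_a(X):a\in\Gamma(i,j)\big),$$

*where $G_{ij}$ is a rational function whose denominator does not vanish identically after this substitution. Then there is a linear data structure with the same number of cells and the same sets $\Gamma(i,j)$.*

*Proof.* Since $\mathbb F$ is infinite, there is a point $X_0$ at which none of the denominators vanishes. Let $f_a$ be the derivative of $F_a$ at $X_0$, which is a linear form. The function $X\mapsto(XY)[i,j]$ is linear, so it equals its own derivative. By the chain rule, it is a linear combination of the $f_a$ with $a\in\Gamma(i,j)$. ∎

### 3.2 Space close to linear

Because Theorem 5 allows any number of rows, it gives a bound even when $D$ is much smaller than every power of $N$.

**Corollary 11.** *For every integer $A\ge1$, all large $D$, and all $N\ge D^{2A}$, there is a matrix $Y\in\{0,1\}^{D\times N}$ for which every linear data structure with $N$ rows and at most $ND^A$ cells makes more than $D^{1/(64A)}$ probes on some query.*

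*Proof.* Apply Theorem 5 with $D^{2A}$ columns, $M=N$, $\varepsilon=1/(2A)$, $\gamma=1/2$, and $\xi=\varepsilon^2/32$. Then pad $Y$ with zero columns. ∎

### 3.3 Pruned circuits

Consider a division-free arithmetic circuit of fan-in two, with one input gate per variable, that computes all entries of $XY$. For a set $W$ of positions, let $\mathrm{cost}(W)$ be the number of gates from which some output in $W$ can be reached. The algorithm of [AV26, Section 2] evaluates all of these gates in one such circuit.

**Corollary 12.** *Fix $0<\varepsilon<1$, $0<\kappa\le1$, and $\gamma>\kappa/(1+c(\varepsilon))$. For large $N$, every such circuit for the $N\times\lfloor N^\varepsilon\rfloor\times N$ product has a set $W$ with $|W|\le N^{2-\kappa}$ and $\mathrm{cost}(W)>N^{2-\gamma}$.*

*Proof.* Decreasing $\gamma$ strengthens the claim, so assume $\gamma<\kappa$. Suppose that no such $W$ exists.

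Let $\ell:=\lfloor N^{2-\kappa}\rfloor$, and let $o(g)$ be the number of outputs reachable from the gate $g$. If $W$ consists of $\ell$ independent uniform positions, then $g$ counts toward $\mathrm{cost}(W)$ with probability at least $\frac12\min\{1,\ell\,o(g)/N^2\}$. Taking expectations,

$$\sum_g\min\{1,\ \ell\,o(g)/N^2\}\ \le\ 2N^{2-\gamma}.\tag{5}$$

Call $g$ *heavy* if $o(g)\ge N^2/\ell$, and *light* otherwise. Every variable reaches at least $N$ outputs and $\ell\ge N$, so every variable is heavy. Store the values of the heavy gates. By (5), there are at most $2N^{2-\gamma}$ of them.

An output that is reached from $e$ light gates is a polynomial in at most $1+2e$ stored values. By (5), the average of $e$ over all outputs is at most $2N^{2-\gamma}/\ell=O(N^{\kappa-\gamma})$.

For every $Y$, Lemma 10 now gives a linear data structure with at most $2N^{2-\gamma}$ cells and $O(N^{\kappa-\gamma})$ probes on average. Since $\kappa-\gamma<c(\varepsilon)\gamma$, we can choose $\gamma'<\gamma$ and $\xi$ with $\kappa-\gamma<\xi<c(\varepsilon)\gamma'$. This contradicts Theorem 5 with the parameters $\gamma'$ and $\xi$. ∎

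## 4 Counting only multiplications

**Definition 13.** An $(N,D,q,S)$-*scheme* consists of a subspace $H\subseteq\mathbb F^{N\times N}$ of dimension at most $S$ and linear forms $u_{ijr}(X)$ and $v_{ijr}(Y)$, such that for all $X\in\mathbb F^{N\times D}$ and $Y\in\mathbb F^{D\times N}$,

$$XY-\Big(\sum_{r\le q}u_{ijr}(X)\,v_{ijr}(Y)\Big)_{i,j}\ \in\ H.$$

Given a scheme, we store the coordinates of this difference in a basis of $H$. A query then uses $q$ multiplications and linear operations. Conversely, a bilinear data structure with $S$ stored bilinear values and $q$ products per query is a scheme, where $H$ is spanned by the contributions of the stored values to the answers.

A scheme remains one when $N$ or $D$ is decreased, by setting inputs to zero and discarding outputs.

### 4.1 The lower bound

**Theorem 14.** *Fix $s>0$, $0\le\gamma\le1$, and $0\le\xi<s-(1-\gamma)/2$. For large $N$ there is no $(N,\lfloor N^s\rfloor,N^\xi,N^{2-\gamma}/4)$-scheme.*

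We will remove the stored values by running the scheme a few times on permuted inputs. This uses a standard averaging argument.

**Lemma 15.** *Let a finite group $G$ act irreducibly on a space $V$ of dimension $Z$, and let $H\subseteq V$ have dimension at most $Z/2$. Then some $\lfloor\log_2Z\rfloor+1$ translates $gH$ have intersection $\{0\}$.*

*Proof.* For a subspace $E$, let $\phi(E)$ be the average over $g\in G$ of $\dim(E\cap gH)-\frac12\dim E$. This function is $G$-invariant, and it satisfies

$$\phi(E+E')+\phi(E\cap E')\ge\phi(E)+\phi(E').$$

So a sum of maximizers of $\phi$ is a maximizer, and there is a unique largest one. It is $G$-invariant, and hence equals $\{0\}$ or $V$. Since $\phi(\{0\})=0$ and $\phi(V)\le0$, we have $\phi\le0$ everywhere.

For every $E$ there is therefore a $g$ with $\dim(E\cap gH)\le\frac12\dim E$. Apply this repeatedly, starting from $E=V$. ∎

*Proof of Theorem 14.* Suppose that such a scheme exists. Put $D:=\lfloor N^s\rfloor$, $q:=\lceil N^\xi\rceil$, $n:=\lceil N^{1-\gamma}\rceil$, and $b:=\lfloor N/n\rfloor$.

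*Removing the stored values.* Keep only the outputs in $b$ disjoint diagonal blocks of size $n\times n$. They form the map $b\odot\langle n,D,n\rangle$, whose output space $V$ has dimension $Z=bn^2\ge N^{2-\gamma}/2$. The projection $H'$ of $H$ to $V$ has dimension at most $Z/2$.

Let $G$ be generated by the permutations of the blocks and the signed permutations of the rows and of the columns within each block. The sign changes act on the $Z$ positions by distinct characters, and the permutations are transitive on the positions. So $G$ acts irreducibly on $V$.

Every $g\in G$ is induced by linear changes of $X$ and of $Y$. Running the scheme on the inputs changed by $g^{-1}$, and then applying $g$, computes the output modulo $gH'$. This uses $Z$ inner products of length $q$. By Lemma 15, $L=O(\log N)$ such runs determine the output linearly. Thus

$$b\odot\langle n,D,n\rangle\ \le\ (Lbn^2)\odot\langle1,q,1\rangle.$$

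*Absorbing the inner products.* Tensor this with $\langle m,1,m\rangle$, where $m:=q^2$. Since $\omega(1/2)=2$, we have $R(\langle m,q,m\rangle)=O(m^{2+\eta})$ for every $\eta>0$. Lemma 7 gives, for every $0<u<1$,

$$\frac b2\,(nm)^{1+u}D^{1-u^2}\ \le\ O\big(Lbn^2m^{2+\eta}\big).$$

If this holds for arbitrarily large $N$, then comparing exponents and dividing by $1-u$ gives

$$s(1+u)\ \le\ 1-\gamma+2\xi+\frac{2\xi\eta}{1-u}.$$

Since $2s>1-\gamma+2\xi$, this fails when we first choose $u$ close to $1$ and then choose $\eta$ small. ∎

### 4.2 The upper bounds

**Theorem 16.** *Fix $s>0$.*

*(a) If $s\ge1/2$ and $\xi>s-1/2$, there are $(N,\lfloor N^s\rfloor,O(N^\xi),O(N^{2-\gamma}))$-schemes for some $\gamma>0$.*

*(b) If $s<1/2$, there are $(N,\lfloor N^s\rfloor,1,O(N^{2-\gamma}))$-schemes for some $\gamma>0$.*

The next lemma is not new. It is the register argument of [Ope26, Lemma 8.2], as used in [Uzn26b, Lemma 3.1]. We include it because we need it over $\mathbb F$.

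**Lemma 17.** *For every $\xi>0$ there are $(N,\lceil\sqrt N\rceil,O(N^\xi),O(N^{2-\gamma}))$-schemes for some $\gamma>0$.*

*Proof.* Let $\beta:=\xi/3$. Fix an integer $K\ge2/\beta$ and a number $0<\rho<1/12$ such that the binary entropy of $6\rho$ is at most $\beta/2$. Put $\Delta:=\rho^2/K$.

Let $Q$ be any $2^e\times2^e$ matrix, with $e$ large, and let $T:=2^{Ke}$. We claim that $Q^{\otimes K}$ is the sum of a matrix with at most $T^\beta$ nonzero entries per row and a matrix of rank at most $T^{1-\Delta}$.

View an index as $K$ registers of $e$ bits. Up to a permutation of the rows, $Q^{\otimes K}$ is obtained as follows. Apply $Q$ to register $1$. Then, for $i=2,\dots,K$, swap registers $1$ and $i$ and apply $Q$ to register $1$.

A swap of two bits is a product of a diagonal matrix and three shears, each of which is the identity plus one entry linking $01$ and $10$. Taking $e$-th tensor powers factors the swap of two registers in the same way. Each of its three shears changes the bits of register $i$ in only one direction.

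In each such shear, set to zero the rows and columns in which the Hamming weight of register $i$ differs from $e/2$ by more than $\rho e$. By Hoeffding's inequality, this changes the whole product by a matrix of rank at most $12K\exp(-2\rho^2e)\,T\le T^{1-\Delta}$.

Each remaining entry of a shear changes at most $2\rho e$ bits of register $i$. So the modified product changes every register other than the first in at most $6\rho e$ bits. It has at most $2^e\cdot2^{\beta Ke/2}\le T^\beta$ nonzero entries per row, which proves the claim.

Now fix $0<\eta\le1$ with $(2+\eta)(1-\Delta)<2$, and let $\nu:=\lceil N^{1/(2K)}\rceil$. By Theorem 6, $\langle\nu^2,\nu,\nu^2\rangle$ has an algorithm with $2^e=\Theta(\nu^{4+2\eta})$ products. Let $Q$ be the matrix that maps these products to the outputs, padded with zero rows.

Apply the claim to the $K$-th tensor power of this algorithm, where $T=\Theta(N^{2+\eta})$. The sparse matrix selects the products of each query, and the column space of the other matrix gives $H$. ∎

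### 4.3 One multiplication per query

**Lemma 18.** *There is an integer $B$ such that a $(B^t,2^t,1,B^{2t}/2^t)$-scheme exists for every $t\ge1$.*

We replace the $k$-th term of every inner product by another product $U_kV_k$, in such a way that all cross terms $U_kV_{k'}$ lie in a small space. Then $(\sum_kU_k)(\sum_kV_k)$ is the only product a query needs.

Adding the factors and cancelling the cross terms is the idea of Pan's aggregation [Pan80] and of Schönhage's identity. We obtain $U_k$ and $V_k$ from the basic two-server retrieval scheme of [CGKS98], by truncating a tensor power as in [AW17].

*Proof.*

*One coordinate.* Let $n:=4096$. Take left variables $x_{\ell,\sigma}$ and right variables $y_\tau$, where $\ell\in[n]$ and $\sigma,\tau\in\{0,1\}^n$. The positions of their outer product form the set $\Omega$ of triples $w=(\ell,\sigma,\tau)$. For $a,b\in\{0,1\}$, define the *view*

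$$\pi_{ab}(w):=(\sigma\oplus a\,e_\ell,\ \tau\oplus b\,e_\ell),$$

where $e_\ell$ is the $\ell$-th unit vector. Each view takes only $|\Omega|/n$ values. A *sign* is one of the four functions $1$, $(-1)^{\sigma_\ell}$, $(-1)^{\tau_\ell}$, and $(-1)^{\sigma_\ell+\tau_\ell}$.

A family of linear forms, one for each $w\in\Omega$, is *$ab$-local* if it is a sign times a function of $\pi_{ab}(w)$. Write $x$ and $y$ for the families $w\mapsto x_{\ell,\sigma}$ and $w\mapsto y_\tau$. Note that $y$ is both $00$-local and $10$-local. Define

$$x^{ab}_w:=(-1)^{\tau_\ell+b+1}\sum_{m=1}^n(\tau\oplus b\,e_\ell)_m\ x_{m,\ \sigma\oplus ae_\ell\oplus ae_m},$$

$$y^{a1}_w:=(-1)^{\sigma_\ell+a+1}\sum_{m=1}^n(\sigma\oplus a\,e_\ell)_m\ y_{\tau\oplus e_\ell\oplus e_m}.$$

Then $x^{ab}$ is $ab$-local and $y^{a1}$ is $a1$-local. In each of the following sums the terms with $m\ne\ell$ cancel, which leaves

$$x^{a0}+x^{a1}=x\quad(a=0,1),\qquad\qquad y^{01}+y^{11}=y.\tag{6}$$

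*The space $H$.* Let $h:=40t$. We now take tensor powers, so the rows are indexed by $([n]\times\{0,1\}^n)^h$, the columns by $(\{0,1\}^n)^h$, and the positions by $\Omega^h$.

Choose $t$ of the $h$ coordinates, with a view and a sign for each. Consider the functions on $\Omega^h$ that equal the product of these signs times a function depending on the chosen coordinates only through their views. Let $H$ be the span of all these functions, over all choices. Since $\binom{40t}t\le109^t$,

$$\dim H\le\binom ht\,16^t\,\frac{|\Omega|^h}{n^t}\le\frac{|\Omega|^h}{2^t}.$$

Let $f$ be a tensor product of $h$ left families, and $g$ a tensor product of $h$ right families. Say that they *meet* at a coordinate if their factors there are local for a common view. If they meet at $t$ or more coordinates, then $w\mapsto f_wg_w$ lies in $H$ for all values of the variables.

*The factors.* Choose sets $J_1,\dots,J_{2^t}\subseteq[h]$ with $|J_{k'}\setminus J_k|\ge4t$ for all $k\ne k'$. Such sets exist: for uniformly random sets, Hoeffding's inequality bounds the failure probability of one ordered pair by $\exp(-1.8t)<4^{-t}$.

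Fix $k$. Put $a_c:=0$ for $c\in J_k$ and $a_c:=1$ for $c\notin J_k$. We define two kinds of tensor products.

- For $T\subseteq[h]$, let $f_{k,T}$ have the factor $x^{a_c0}$ at each $c\in T$, and $x^{a_c1}$ at each $c\notin T$.
- For $T'\subseteq J_k$, let $g_{k,T'}$ have the factor $y^{01}$ on $T'$, the factor $y^{11}$ on $J_k\setminus T'$, and $y$ outside $J_k$.

By (6), $\sum_Tf_{k,T}=x^{\otimes h}$ and $\sum_{T'}g_{k,T'}=y^{\otimes h}$. We truncate these sums:

$$U_k:=\sum_{|T|\le t}f_{k,T},\qquad V_k:=\sum_{|T'|\le2t}g_{k,T'}.$$

The following three products lie in $H$.

1. $(x^{\otimes h}-U_k)\,y^{\otimes h}$. Each term has $|T|>t$, and its factors meet at every $c\in T$, in the view $a_c0$.
2. $U_k\,(y^{\otimes h}-V_k)$. Each term has $|T|\le t$ and $|T'|>2t$, and its factors meet on $T'\setminus T$, in the view $01$.
3. $U_kV_{k'}$ for $k\ne k'$. The factors of each term meet on $(J_{k'}\setminus J_k)\setminus(T\cup T')$, in the view $11$. This set has at least $4t-3t=t$ elements.

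*The scheme.* Evaluate $U_k$ on column $k$ of $X$, and $V_k$ on row $k$ of $Y$. By items 1 and 2, $XY\equiv\sum_kU_kV_k$ modulo $H$. By item 3,

$$XY\equiv\Big(\sum_kU_k\Big)\Big(\sum_kV_k\Big)\pmod H.$$

Finally, place $n^h$ copies of the set of columns side by side, each with its own copy of $H$. The product becomes square, with side $B^t$ for $B:=(n2^n)^{40}$. ∎

*Proof of Theorem 16.* For (a), cut the inner dimension into $O(N^{s-1/2})$ pieces of length at most $\lceil\sqrt N\rceil$. Apply Lemma 17 with exponent $\xi-s+1/2$ to each piece, and add the results. All pieces use the same space $H$.

For (b), we first compose schemes. Suppose that we have an $(N_1,D,q,S_1)$-scheme and an $(N_2,q,1,S_2)$-scheme. Cut an $N_1N_2\times D$ matrix $X$ into row blocks $X_I$ of size $N_1$, and cut $Y$ into column blocks $Y_J$ in the same way.

Apply the first scheme to every product $X_IY_J$. For each fixed position $(i,j)$ within a block, the remaining sums $\sum_ru_{ijr}(X_I)v_{ijr}(Y_J)$ are the entries of an $N_2\times q\times N_2$ product. Applying the second scheme to each of these products gives an

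$$(N_1N_2,\ D,\ 1,\ S_1N_2^2+N_1^2S_2)\text{-scheme}.$$

Now choose $\xi>0$ with $2\xi\log_2B<1-2s$. Let $t:=\lceil2\xi\log_2N\rceil$, $N_2:=B^t$, and $N_1:=\lceil N/N_2\rceil$. For large $N$ we have $\sqrt{N_1}\ge N^s$ and $N\le N_1N_2\le2N$.

Take the first scheme from Lemma 17, with saving $\gamma_1$. It has $q=O(N_1^\xi)\le2^t$, so Lemma 18 provides the second. The composed space has dimension $O\big(N^2(N_1^{-\gamma_1}+N^{-2\xi})\big)$, which is truly subquadratic. ∎

## 5 Conclusion

For linear data structures in characteristic zero, a polynomial saving in space always costs polynomially many probes, and the query exponent is at least proportional to the exponent of the saving. Three questions remain.

**The exact trade-off.** For fixed $\varepsilon<0.1204$, a factor $\log(1/\gamma)$ separates Theorem 1 from the construction of [AV26]. We also do not know whether the quadratic dependence of $c(\varepsilon)$ on small $\varepsilon$ is the right one.

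**Algorithms that depend on the wanted set.** Corollary 12 needs one circuit for all $W$. Can circuits built separately for each $W$, with $|W|=N^{2-\kappa}$, have size $|W|^{1+o(1)}$? For $\varepsilon<1/2$ and small $\kappa$, our results leave this open.

**Nonlinear data structures.** Lemma 8 uses linearity to distribute a multiplication over the probed cells. We do not know a substitute for this step in the cell-probe model.
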